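\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{Maximum variance unfolding on domains with holes}
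\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum variance unfolding is a semidefinite program for manifold learning, whose known recovery guarantees require the manifold to be isometric to a convex set. We show that it also recovers domains with small holes, provided that each hole is positively curved on the side facing away from the centroid, and that a dent on that side makes it fail. For any domain with nondegenerate boundary that is stably recovered in the continuum limit, we prove that $N$ flat datapoints in dimension $d$ are recovered exactly once the neighborhood radius $r$ is of order $(\log N/N)^{1/(d+1)}$, and that curved data are recovered with mean error $O(r^2)$. In the presence of a hole, exact recovery requires a radius of this order.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

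Suppose that the datapoints $x_1,\ldots,x_N\in\R^p$ lie on a surface that can be laid flat without stretching. That is, $x_i=\varphi(z_i)$, where the $z_i$ belong to a domain $D\subseteq\R^d$, $d\ge2$, and $\varphi$ is an isometric embedding. Neither $D$ nor $\varphi$ is known, and the task is to find the $z_i$ up to a rigid motion. \emph{Maximum variance unfolding} (MVU), due to Weinberger and Saul \cite{WS06}, is one of the standard methods for this problem. In the form studied in \cite{AP13}, one picks a radius $r>0$ and solves
\begin{equation}\label{eq:mvu}
\begin{aligned}
&\text{maximize}\quad \Var_N(y):=\frac1{2N^2}\sum_{i,j=1}^N|y_i-y_j|^2\\
&\text{subject to}\quad |y_i-y_j|\le|x_i-x_j|\quad\text{whenever }|x_i-x_j|\le r.
\end{aligned}
\end{equation}
We let the $y_i$ range over an infinite-dimensional Hilbert space $\cH$, so that \eqref{eq:mvu} is a semidefinite program in their Gram matrix. The output $\hat z_1,\ldots,\hat z_N\in\R^d$ consists of the first $d$ principal components of a solution.

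Arias-Castro and Pelletier \cite{AP13} identified the limit of \eqref{eq:mvu} when the $z_i$ are independent with law $\mu$ and $r$ tends to zero slowly. Call a map on $D$ \emph{short} if it is locally $1$-Lipschitz. The limiting problem is to maximize the variance $\Var_\mu(F)$ over short maps $F$. When $D$ is convex, a short map does not increase any distance, so the maximizers are the isometries and MVU is consistent. They also gave non-convex examples on which MVU fails, such as a thin neighborhood of an ellipse. Among the problems left open in \cite[Section~5]{AP13} are to describe the solutions beyond the convex case, and to find their rate of convergence. Error bounds were later obtained for convex $D$ in \cite{AJP20}. For non-convex $D$, MVU is usually grouped with Isomap \cite{TSL00} as a method that fails; see \cite[Section~5.2]{AJP20} and \cite[Section~5]{AC20}.

We address both problems for the basic non-convex example, a sheet with holes punched in it \cite{DG03}. It turns out that MVU does not need convexity. Imagine a lamp at the centroid of the sheet. A small hole is harmless if it is positively curved on the side away from the lamp, whatever the shape of the other side. If the side away from the lamp has a dent, then MVU is inconsistent, however small the hole. In the plane, this decides the matter for every small smooth hole away from the centroid, except when the least curvature on the far side is exactly zero.

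Our finite-sample result is not restricted to small holes. It applies to any domain with nondegenerate boundary for which the limiting problem is solved by the identity, and remains so after small perturbations. For such a domain and $r\simeq(\log N/N)^{1/(d+1)}$, the mean error of MVU is at most of order $(\log N/N)^{2/(d+1)}$, and it is zero if the data lie in a $d$-dimensional plane. When there is a hole, exact recovery fails for radii of smaller order. A hole thus forces a radius that is polynomially larger than the connectivity radius $(\log N/N)^{1/d}$.

The earlier analyses of MVU \cite{PG12,AP13,AJP20} compare the solution with shortest-path distances in the neighborhood graph, following \cite{BSLT00}. Those distances go around a hole, so they do not converge to the Euclidean ones. The minimax optimal method of \cite{AC20} is also based on geodesic distances and assumes convexity. The dual of \eqref{eq:mvu} is an eigenvalue optimization problem \cite{SBXD06}, whose solutions are equilibrium stresses in the sense of rigidity theory \cite{Con82}. Exact recovery on random geometric graphs is known for semidefinite programs with \emph{equality} constraints \cite{JM13}. There every clique is rigid, which is not the case in \eqref{eq:mvu}.

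\subsection{Precise statements and proof strategy}

Let $D\subseteq\R^d$ be bounded, open and connected. Let $\mu$ be a probability measure on $D$ whose density $\rho$ is continuous and positive on $\overline D$, and let $z_*$ be its centroid. The points $z_1,z_2,\ldots$ are independent with law $\mu$. We assume that, for some $\kappa\ge0$ and $C_\varphi<\infty$ and all $z,z'\in D$,
\begin{equation}\label{eq:phi}
\bigl||\varphi(z)-\varphi(z')|-|z-z'|\bigr|\le\kappa|z-z'|^3
\quad\text{and}\quad
|z-z'|\le C_\varphi|\varphi(z)-\varphi(z')|.
\end{equation}
This holds for any smooth isometric embedding of a neighborhood of $\overline D$. Flat data correspond to $\kappa=0$. We write
\[
\eps:=(\log N/N)^{1/(d+1)},\qquad D_b:=\{z\in D:\dist(z,\partial D)>b\}.
\]

\begin{defn}\label{def:stable}
The pair $(D,\mu)$ is \emph{stable} if there is $\eta\in(0,1)$ with the following property. For every $b\in[0,\eta]$, every probability measure $\mu'$ on $D_b$ with density proportional to $(1+g)\rho$ for some $|g|\le\eta$, and every short $F:D_b\to\cH$, we have $\Var_{\mu'}(F)\le\Var_{\mu'}(\id)$.
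\end{defn}

This only asks that the identity be a solution of the limiting problem and of its small perturbations. No uniqueness or growth condition is assumed.

\begin{defn}\label{def:boundary}
A point $w\in\partial D$ is \emph{lit} if $w\ne z_*$ and there is $\delta>0$ such that $z+\ell\theta\in D$ whenever $z\in D$, $|z-w|\le\delta$, $|\theta-(z_*-w)|\le\delta$ and $0\le\ell\le\delta$. It is \emph{concave} if, near $w$, we have $D=\{\psi>0\}$ for a $C^2$ function $\psi$ with nonzero gradient and positive definite Hessian.
\end{defn}

A smooth boundary point with inward normal $\nu$ is lit if $\nu\cdot(z_*-w)>0$. It is concave if all principal curvatures of the complement of $D$ are positive there. Corners are allowed at lit points.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Assume that $(D,\mu)$ is stable and that every point of $\partial D$ is lit or concave. There is $C<\infty$ such that, almost surely, for all large $N$ and all $r\in[C\eps,1/C]$, every output of MVU satisfies
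\begin{equation}\label{eq:main}
\min_{O\in\mathrm O(d),\ u\in\R^d}\ \frac1N\sum_{i=1}^N|\hat z_i-Oz_i-u|\le C\kappa r^2 .
\end{equation}
If $\kappa=0$, then every solution of \eqref{eq:mvu} is congruent to $(z_1,\ldots,z_N)$.
\item Assume that $\kappa=0$, and that some concave point $w\in\partial D$ has an inward normal $\nu$ with $\nu\cdot(w-z_*)>0$. There is $c>0$ such that, with probability tending to one, $(z_1,\ldots,z_N)$ does not solve \eqref{eq:mvu} for any $r\le c\eps$.
\end{enumerate}
\end{thm}

We now turn to domains with holes. Let $\Omega$ be a bounded open set, and let $\rho$ be a probability density on $\Omega$ that is continuous and positive on $\overline\Omega$, with centroid $z_*$. We assume that $\Omega$ is star-shaped with respect to every point of a ball centered at $z_*$. This is automatic if $\Omega$ is convex. Let $\zeta_1,\ldots,\zeta_J\in\Omega$ be distinct points, $J\ge1$, and let $K_1,\ldots,K_J$ be closures of bounded connected open sets with smooth connected boundaries. For small $s>0$, set
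\[
D^s:=\Omega\setminus\bigcup_{j=1}^J(\zeta_j+sK_j),
\]
and let $\mu^s$ be the probability measure on $D^s$ with density proportional to $\rho$. The \emph{far side} of $K_j$ is the set of points of $\partial K_j$ whose outer normal $\nu$ satisfies $\nu\cdot(\zeta_j-z_*)\ge0$. It is all of $\partial K_j$ if $\zeta_j=z_*$.

\begin{thm}\label{thm:holes}
The following holds for all sufficiently small $s>0$.
\begin{enumerate}
\item If all principal curvatures of each $K_j$ are positive on its far side, then $(D^s,\mu^s)$ is stable and satisfies the boundary assumptions of both parts of Theorem~\ref{thm:main}.
\item If $\zeta_j\ne z_*$ and all principal curvatures of $K_j$ are negative at some point of its far side, then MVU is inconsistent on $(D^s,\mu^s)$. More precisely, there is $c>0$ such that, almost surely, for all large $N$ and all $r\le c$, the value of \eqref{eq:mvu} is at least $\Var_N(z)+c$.
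\end{enumerate}
\end{thm}

For instance, MVU recovers a Swiss roll with finitely many small round holes, at any given locations and for any given positive continuous density.

These results leave some cases open. The ellipse of \cite{AP13} shows that a large convex hole can cause failure, and we have no geometric description of the stable domains with large holes. For $d\ge3$, we do not treat holes whose far side is saddle-shaped. We do not know whether the rate $\eps^2$ given by \eqref{eq:main} is sharp for curved data, and we do not consider intrinsically curved manifolds. On the other hand, the proof of Theorem~\ref{thm:holes}(2) applies to any point where $D$ is strictly convex and the inward normal points away from $z_*$. For smooth planar domains, the boundary assumption in Theorem~\ref{thm:main}(1) therefore only excludes borderline cases.

The difficulty in Theorem~\ref{thm:main} is that exact recovery leaves no room for an additive discretization error. We instead bound each discretization error by a small multiple of the embedding error itself. The starting point is that the constraints make the in-plane displacement of the points a locally monotone vector field. This controls the error made in interpolating the configuration, and lets us construct a short map on $D_b$, to which stability applies. It remains to show that the error does not concentrate near $\partial D$. At a lit point, any such error lowers the variance. Near a concave point, we use edges that graze the hole. They end in boxes of dimensions $r\times\cdots\times r\times r^2$, which must contain datapoints. This is the origin of the exponent $1/(d+1)$, as in the approximation of convex bodies by random polytopes \cite{DW96}.

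For Theorem~\ref{thm:holes}, we average the constraints over segments that end near the centroid. This is Bogovski\u{\i}'s construction of a field with prescribed divergence \cite{Bog79}. Such a field, with divergence proportional to $\rho(z)(z-z_*)$, serves as an optimality certificate for convex clustering in \cite[Section~5]{DM21}. Here some of the segments are blocked by holes, and we show that their contribution is negligible.

\subsection{Outline of the paper}
Section~\ref{sec:basic} sets up the interpolation of configurations. In Section~\ref{sec:stability} we turn stability into a quantitative estimate. In Section~\ref{sec:long} we pass from the local constraints to inequalities between distant points, and in Section~\ref{sec:boundary} we apply these near the boundary. Section~\ref{sec:limit} contains the proof of Theorem~\ref{thm:holes}, and Section~\ref{sec:proof} that of Theorem~\ref{thm:main}.

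\section{Basic properties of admissible configurations}\label{sec:basic}

Except in Section~\ref{sec:limit}, we place $z_*$ at the origin. We write $B$ for the open unit ball, $|E|$ for the volume of a set $E$, and $\mu_N$ for the empirical measure of $z_1,\ldots,z_N$. Intersections of an ellipsoid with a half-space form a Vapnik--Chervonenkis class. By the relative deviation inequalities for such classes \cite[Theorem~5.1]{BBL05} and the Borel--Cantelli lemma, almost surely, for all large $N$ and every set $S$ in this class,
\begin{equation}\label{eq:vc}
|\mu_N(S)-\mu(S)|\le C\bigl(\sqrt{\mu(S)\eps^{d+1}}+\eps^{d+1}\bigr).
\end{equation}
We fix a realization for which this holds, together with the countably many instances of the law of large numbers used below, and we take $N$ large.

Let $h:=\Lambda\eps$, where $\Lambda\ge1$ will be fixed in Section~\ref{sec:boundary}. A configuration $y\in\cH^N$ is \emph{admissible} if $|y_i-y_j|\le|z_i-z_j|$ whenever $|z_i-z_j|\le5h$. Given an admissible $y$ and a linear isometry $A:\R^d\to\cH$, we set
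\[
v_i:=y_i-Az_i,\qquad q_i:=-A^*v_i,\qquad e_i:=|q_i|+|v_i|^2,\qquad \cE:=\frac1N\sum_{i=1}^Ne_i .
\]
Constants $C$ may change from line to line and do not depend on $N$, $y$, $A$ or $\Lambda$. We write $o(1)$ for a quantity that tends to zero as $N\to\infty$, uniformly in $y$ and $A$, with all other parameters fixed.

For any $z\in\R^d$, $v\in\cH$ and $q=-A^*v$, we have
\begin{equation}\label{eq:expand}
|z|^2-|Az+v|^2=2q\cdot z-|v|^2 .
\end{equation}
Applying this to differences, we find that if $|z_i-z_j|\le5h$, then
\begin{equation}\label{eq:monotone}
0\le\Delta_{ij}:=|z_i-z_j|^2-|y_i-y_j|^2\le2\Gamma_{ij},\qquad\text{where }\Gamma_{ij}:=(q_i-q_j)\cdot(z_i-z_j).
\end{equation}

We interpolate with the weights of local linear regression. Call a symmetric positive definite matrix $U$ \emph{regular} if $\|U\|\le h/C_0$ and $\det U\ge C_0\eps^{d+1}$. The constant $C_0\ge32d+72$ is fixed by the next proposition.

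\begin{prop}\label{prop:weights}
If $C_0$ is large enough, then for every regular $U$ and every $z$ with $E:=z+UB\subseteq D$, there are weights $p_i(z)$, measurable in $z$, such that
\[
\sum_ip_i(z)=1,\qquad\sum_ip_i(z)z_i=z,\qquad0\le p_i(z)\le\frac{C}{N|E|}\mathbf 1_{\{z_i\in E\}} .
\]
If $\det U/\eps^{d+1}\to\infty$, then $p_i(z)=(1+o(1))(N\rho(z)|E|)^{-1}\mathbf 1_{\{z_i\in E\}}$, uniformly in $i$ and $z$.
\end{prop}

\begin{proof}
Let $N_E$ be the number of $z_i$ in $E$, and for these points set $u_i:=U^{-1}(z_i-z)$. We use \eqref{eq:vc} and the uniform continuity of $\rho$. Up to errors bounded by $C(\eps^{d+1}/\det U)^{1/2}+o(1)$, the ratio $N_E/(N\rho(z)|E|)$ equals one, and the empirical law of the $u_i$ gives each half-space the same mass as the uniform law on $B$. Up to errors of the same order, its mean $\bar u$ is then zero and its covariance $\Sigma$ is $I/(d+2)$. The weights
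$p_i(z):=N_E^{-1}\bigl(1-\bar u\cdot\Sigma^{-1}(u_i-\bar u)\bigr)$ have all the stated properties.
\end{proof}

In particular $\int p_i(z)\dif z\le C/N$. For a given regular $U$, we denote by $f(z)$, $Q(z)$ and $V(z)$ the averages of $y_i$, $q_i$ and $v_i$ with weights $p_i(z)$. Thus $f(z)=Az+V(z)$ and $Q=-A^*V$. We also set
\[
m(z):=\frac12\sum_{i,j}p_i(z)p_j(z)\Delta_{ij}=\sum_ip_i(z)\bigl(|z_i-z|^2-|y_i-f(z)|^2\bigr)\in[0,\|U\|^2].
\]
This function measures how far $f$ can be from a short map.

\begin{prop}\label{prop:chain}
Let $z^0,\ldots,z^n$ be equally spaced points on a segment, with spacing at most $3h$, at which the weights are defined. Then
\begin{equation}\label{eq:chain}
|f(z^0)-f(z^n)|^2\le|z^0-z^n|^2+2n\sum_{k=0}^nm(z^k).
\end{equation}
This also holds if $z^0=z_i$ is any sample point, with $f(z^0)$ replaced by $y_i$ and $m(z^0)$ by $0$.
\end{prop}

\begin{proof}
By \eqref{eq:monotone},
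\[
0\le\sum_{i,j}p_i(z^k)p_j(z^{k+1})\Delta_{ij}=|z^k-z^{k+1}|^2-|f(z^k)-f(z^{k+1})|^2+m(z^k)+m(z^{k+1}).
\]
We sum over $k$ and use $|f(z^0)-f(z^n)|^2\le n\sum_k|f(z^k)-f(z^{k+1})|^2$. For the last claim, replace the weights at $z^0$ by a unit mass at $i$.
\end{proof}

\section{Stability with respect to perturbations of the density}\label{sec:stability}

In this section we show that a map which beats the identity for no nearby density must lose variance in proportion to its distance from an isometry. We will use that every linear $P:\R^d\to\cH$ has a polar decomposition $P=A(P^*P)^{1/2}$, where $A$ is a linear isometry and
\begin{equation}\label{eq:polar}
\|P-A\|\le\|I-P^*P\| .
\end{equation}

\begin{prop}\label{prop:sharp}
Let $\mu'$ be a probability measure on $\R^d$ with bounded support and invertible covariance $\Sigma$, let $\eta\in(0,1)$, and let $F\in L^2(\mu';\cH)$. Assume that $\Var_{(1+g)\mu'}(F)\le\Var_{(1+g)\mu'}(\id)$ whenever $\int g\dif\mu'=0$ and $|g|\le\eta$. There is a linear isometry $A$ such that, once $F$ is translated so that $v(z):=F(z)-Az$ has mean zero,
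\[
\int\bigl(|A^*v|+|v|^2\bigr)\dif\mu'\le C\int\bigl(|z|^2-|F(z)|^2\bigr)\dif\mu'(z).
\]
Here $C$ depends only on $d$, $\eta$, and upper bounds on $\|\Sigma^{-1}\|$ and the diameter of the support.
\end{prop}

\begin{proof}
The integral on the right is $\cD:=\Var_{\mu'}(\id)-\Var_{\mu'}(F)\in[0,C]$. We may assume that $z$ and $F$ have mean zero. We add the hypotheses for $g$ and $-g$ and rescale. This gives, for every bounded $g$ of mean zero,
\begin{equation}\label{eq:test}
\Bigl|\int zg\dif\mu'\Bigr|^2-\Bigl|\int Fg\dif\mu'\Bigr|^2\le\eta^{-2}\|g\|_\infty^2\,\cD .
\end{equation}
Write $F(z)=Pz+w(z)$ with $w$ orthogonal to all affine functions, and let $G:=I-P^*P$. For a unit vector $\theta$, the choice $g=\theta\cdot\Sigma^{-1}z$ in \eqref{eq:test} yields $\theta\cdot G\theta\le C\cD$. Since also
\[
\tr(G\Sigma)=\cD+\int|w|^2\dif\mu'\ge0,
\]
we deduce that $\|G\|+\int|w|^2\dif\mu'\le C\cD$.

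Next, let $g_0$ be the function $-\operatorname{sign}(\theta\cdot P^*w)$ minus its projection onto affine functions, so that $\|g_0\|_\infty\le C$. With $g=\theta\cdot\Sigma^{-1}z+g_0$, inequality \eqref{eq:test} reads
\[
\theta\cdot G\theta+2\int|\theta\cdot P^*w|\dif\mu'-\Bigl|\int wg_0\dif\mu'\Bigr|^2\le C\cD .
\]
Hence $\int|P^*w|\dif\mu'\le C\cD$. With $A$ as in \eqref{eq:polar}, we have $\|P-A\|\le C\cD$. The result follows from $v=(P-A)z+w$ and $A^*w=P^*w+(A-P)^*w$.
\end{proof}

\section{Monotonicity at long range}\label{sec:long}

In this section we bound the error term in \eqref{eq:chain} by a small multiple of the size of $q$. For an ellipsoid $E$ and numbers $(g_j)$, we write $\langle g\rangle_E:=(N|E|)^{-1}\sum_{z_j\in E}g_j$. The first estimate is a discrete counterpart of the fact that monotone vector fields have locally bounded variation \cite{AA99}. It improves on the trivial bound by the factor $1/\lambda$.

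\begin{prop}\label{prop:bv}
Let $U$ be regular, $\lambda\ge C_0/2$, and $E=z^0+\lambda UB\subseteq D$. Then
\[
\frac1{|E|}\int_{z^0+\frac\lambda2UB}m(z)\dif z\le\frac C\lambda\,\langle|Uq|\rangle_E .
\]
\end{prop}

\begin{proof}
For vectors $\alpha,\beta\in\R^N$, write $\Gamma(\alpha,\beta):=\sum_{i,j}\alpha_i\beta_j\Gamma_{ij}$. By \eqref{eq:monotone} we have $m\le2\tau$, where
\[
\tau(z):=\tfrac12\Gamma(p(z),p(z))=\sum_ip_i(z)\,q_i\cdot(z_i-z).
\]
The substitution $z\mapsto U^{-1}(z-z^0)$, $q\mapsto Uq$ preserves $\Gamma$ and $\tau$, and we work in the new variables. Thus $E$ becomes $\lambda B$, and $p(z)$ charges only points within distance $1$ of $z$. Let $R:=4(d+2)$. By the lower bound on $C_0$, we have $\lambda\ge4(R+1)$, and $\Gamma_{ij}\ge0$ whenever $|z_i-z_j|\le2R+2$. Let $\xi$ be uniform on $RB$, so that $\E[\xi\xi^{\mathsf T}]=4RI$.

\emph{Step 1.} We show that, for $|z|<3\lambda/4$,
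\begin{equation}\label{eq:submean}
2\tau(z)\le G(z):=\E\bigl[\xi\cdot Q(z+\xi)+\tau(z+\xi)\bigr].
\end{equation}
The probability vector $\bar p:=\E[p(z+\xi)]$ has barycenter $z$. Expanding the definitions gives
\[
\Gamma(\bar p,\bar p)=2G(z),\qquad\Gamma(p(z),\bar p)=\tau(z)+G(z).
\]
For $i$ with $p_i(z)>0$, let $\theta_i:=z_i-z$ and $\beta^i:=(4R)^{-1}\E[(\theta_i\cdot\xi)\,p(z+\xi)]$. Then $\sum_j\beta^i_j=0$, $\sum_j\beta^i_jz_j=\theta_i$, and $|\beta_j^i|\le\bar p_j/4$. Denoting by $\delta_i$ the unit mass at $i$, we compute
\[
\tfrac12\Gamma(\beta^i,\beta^i)-\Gamma(\delta_i,\beta^i)=q_i\cdot\theta_i-\sum_j\beta^i_j\,q_j\cdot(z_j-z).
\]
We average this over $i$ with weights $p_i(z)$. The last sum disappears, because it is linear in $\theta_i$. All the $\Gamma_{jk}$ that appear on the left are nonnegative, so
\[
\tau(z)\le\tfrac1{32}\Gamma(\bar p,\bar p)+\tfrac14\Gamma(p(z),\bar p)=\tfrac5{16}G(z)+\tfrac14\tau(z).
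\]
Since $G(z)\ge0$, this implies \eqref{eq:submean}.

\emph{Step 2.} Let $\chi\ge0$ be a $(4/\lambda)$-Lipschitz function that equals $1$ on $\frac\lambda2B$ and vanishes outside $\frac{3\lambda}4B$. Integrating \eqref{eq:submean} against $\chi$ gives
\[
2\int\chi\tau\le\int_{(\lambda-1)B}\Bigl(Q(z)\cdot\E[\xi\chi(z-\xi)]+\tau(z)\,\E[\chi(z-\xi)]\Bigr)\dif z .
\]
We have $|\E[\xi\chi(z-\xi)]|\le C/\lambda$ and $\E[\chi(z-\xi)]\le\chi(z)+C/\lambda$. Both $|Q(z)|$ and $\tau(z)$ are at most $\sum_ip_i(z)|q_i|$, and $\int p_i\le C/(N\det U)$ in the new variables. Therefore
\[
\int\chi\tau\le\frac{C}{\lambda N\det U}\sum_{z_i\in\lambda B}|q_i| .
\]
We divide by $\lambda^d$ and return to the original variables.
\end{proof}

From now on, $W$ denotes a random vector with a fixed smooth and even density, supported in $\frac12B$.

\begin{prop}\label{prop:cone}
Let $T$ be symmetric positive definite with $\|T\|\le1$, and let $\delta\le h/C_0$ be such that $U:=\delta T$ is regular. Let $|\theta|\le2$ and $L\ge h$, and assume that
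\[
E_\ell:=z_i+\ell(\theta+TB)\subseteq D\qquad\text{for all }\ell\in[h/2,L].
\]
Then, with $n:=\lceil L/h\rceil$ and $Z:=z_i+L(\theta+TW)$,
\begin{equation}\label{eq:cone}
2L\,q_i\cdot\theta+\E|v_i-V(Z)|^2\le2\E[Q(Z)\cdot(Z-z_i)]+CL\Bigl(\frac\delta h\Bigr)^2\sum_{k=1}^n\frac1k\langle|Tq|\rangle_{E_{kL/n}} .
\end{equation}
\end{prop}

\begin{proof}
Let $\ell_k:=kL/n\ge kh/2$ and $z^k:=z_i+\ell_k(\theta+TW)$. By \eqref{eq:chain} and \eqref{eq:expand},
\[
2(q_i-Q(Z))\cdot(Z-z_i)+|v_i-V(Z)|^2\le2n\sum_{k=1}^nm(z^k).
\]
Proposition~\ref{prop:bv} with $\lambda=\ell_k/\delta$ gives $\E[m(z^k)]\le C\delta^2\ell_k^{-1}\langle|Tq|\rangle_{E_{\ell_k}}$. We take expectations and use $\E[Z-z_i]=L\theta$ and $n\le2L/h$.
\end{proof}

We will mostly use $U=\eps_1I$, where $\eps_1:=\eps^{1+1/(2d)}$. This matrix is regular, and the last sentence of Proposition~\ref{prop:weights} applies to it.

\begin{cor}\label{cor:round}
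Fix $a\in(0,1]$ and $L>0$, and take $U=\eps_1I$. There are numbers $R_i\ge0$ with $\frac1N\sum_iR_i\le o(1)\cE$ such that the following holds. If $|\theta|\le2$ and $z_i+\ell(\theta+aB)\subseteq D$ for all $\ell\in(0,L]$, then, with $Z:=z_i+L(\theta+aW)$,
\begin{equation}\label{eq:round}
2L\,q_i\cdot\theta+\tfrac12|v_i|^2\le2\E[Q(Z)\cdot(Z-z_i)]+|\E V(Z)|^2+R_i\le C\cE+R_i ,
\end{equation}
where $C$ may depend on $a$ and $L$.
\end{cor}

\begin{proof}
We apply \eqref{eq:cone} with $T=aI$ and $\delta=\eps_1/a$, and note that $\E|v_i-V(Z)|^2\ge\frac12|v_i|^2-|\E V(Z)|^2$. The last term in \eqref{eq:cone} is at most
\[
R_i:=C\Bigl(\frac{\eps_1}h\Bigr)^2\sum_{k=1}^n\frac1{kN\ell_k^d}\sum_{j:\,|z_j-z_i|\le3\ell_k}|q_j| .
\]
By \eqref{eq:vc}, a ball of radius $3\ell_k$ contains at most $CN\ell_k^d$ sample points. The mean of the $R_i$ is thus at most $C(\eps_1/h)^2\log(1/h)\,\cE=o(1)\cE$. The second inequality in \eqref{eq:round} holds because $Z$ has a bounded density and $\int p_j\le C/N$.
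\end{proof}

\section{Estimates near the boundary}\label{sec:boundary}

In this section we assume that every point of $\partial D$ is lit or concave. We start with the concave points, where the scale $\eps$ is used in an essential way.

\begin{prop}\label{prop:concave}
Let $w_0\in\partial D$ be concave, with defining function $\psi$. There is a neighborhood of $w_0$ such that, if $\Lambda$ is large enough, then every $z_i$ in this neighborhood satisfies
\[
|q_i|\le C\psi(z_i)^{-3/4}\,\cE .
\]
\end{prop}

\begin{proof}
After multiplying $\psi$ by a constant, we can choose a ball $B_0$, with center $w_0$ and radius at most $1$, on whose closure $\psi$ defines $D$ and satisfies $\nabla^2\psi\ge I$, $\nabla\psi\ne0$ and $\psi\le1/4$. For $z\in D\cap B_0$, let
\[
\nu_z:=\frac{\nabla\psi(z)}{|\nabla\psi(z)|},\quad
\alpha_z:=\sqrt{\psi(z)}+h,\quad
T_z:=I-(1-\alpha_z)\nu_z\nu_z^{\mathsf T},\quad
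w_z:=\dist(z,\partial B_0).
\]
The matrix $T_z$ contracts the normal direction by the factor $\alpha_z\le1$ and fixes the others. It suffices to show that
\begin{equation}\label{eq:M}
\cM:=\max_{z_j\in B_0}\ w_{z_j}^{d+2}\alpha_{z_j}^{1/2}\,|T_{z_j}q_j|\le C\cE ,
\end{equation}
since $|q_j|\le\alpha_{z_j}^{-1}|T_{z_j}q_j|$. We may assume that $\cM>0$. Let the maximum be attained at $z=z_i$, and write $\alpha=\alpha_z$ and $w=w_z$. If $w<4h$, then $\cM\le(4h)^{d+2}N\cE=o(1)\cE$. We therefore assume that $w\ge4h$.

\emph{Step 1.} We describe the rays from $z$ that are nearly tangent to the boundary. Let $t$ be a unit vector orthogonal to $\nu_z$, let $c_0\le1/4$ be a small constant, and consider
\begin{equation}\label{eq:ray}
z'=z+\ell(t+T_z\xi),\qquad|\xi|\le2c_0,\quad h/2\le\ell\le w/4 .
\end{equation}
Then $\ell/2\le|z'-z|\le2\ell$, so $z'\in B_0$ and $\dist(z',\partial B_0)\ge w/2$. Moreover $|\nabla\psi(z)\cdot(z'-z)|\le Cc_0\alpha\ell$. By Taylor's formula,
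\[
\psi(z)+\ell^2/8-Cc_0\alpha\ell\le\psi(z')\le C(\alpha+\ell)^2 .
\]
Since $h\le2\ell$, we have $(\alpha+\ell)^2\le144(\psi(z)+\ell^2/8)$. We can thus fix $c_0$ so that $z'\in D$ and
\[
(\alpha+\ell)/C\le\alpha_{z'}\le C(\alpha+\ell).
\]
It follows that $|T_z\nu_{z'}|\le\alpha+|\nu_{z'}-\nu_z|\le C\alpha_{z'}$. Splitting a vector $q$ into its components along and orthogonal to $\nu_{z'}$, we get $|T_zq|\le C|T_{z'}q|$. Hence every sample point $z_j$ of the form \eqref{eq:ray} satisfies
\begin{equation}\label{eq:neighbors}
|T_zq_j|\le Cw^{-d-2}(\alpha+\ell)^{-1/2}\cM .
\end{equation}

\emph{Step 2.} Choose $t$ so that $q_i\cdot t\ge0$, which is possible as $d\ge2$. Let $M\ge1$ be a constant to be fixed. We apply Proposition~\ref{prop:cone} with
\[
\theta:=t+c_0T_z\frac{T_zq_i}{|T_zq_i|},\qquad T:=c_0T_z,\qquad L:=\min(M\alpha,w/4),
\]
and with $\delta$ defined by $\det(\delta T)=C_0\eps^{d+1}$. Since $\alpha\ge h$, we have $L\ge h$ and
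\[
\delta=C\eps(\eps/\alpha)^{1/d}\le C\Lambda^{-1}h\,(h/\alpha)^{1/d},
\]
which is at most $h/C_0$ if $\Lambda$ is large. The points of $E_\ell$ have the form \eqref{eq:ray}, so $E_\ell\subseteq D$. We note that $q_i\cdot\theta\ge c_0|T_zq_i|$. As $T_zt=t$, we also have $Q(Z)\cdot(Z-z)\le2L|T_zQ(Z)|$. Finally,
\[
\Bigl(\frac\delta h\Bigr)^2\sum_{k=1}^n\frac1k\le C\Lambda^{-2}\Bigl(\frac h\alpha\Bigr)^{2/d}\Bigl(1+\log\frac{2M\alpha}h\Bigr)\le CM\Lambda^{-2}.
\]
Multiplying \eqref{eq:cone} by $w^{d+2}\alpha^{1/2}/L$ and using \eqref{eq:neighbors}, we obtain
\begin{equation}\label{eq:closing}
\cM\le Cw^{d+2}\alpha^{1/2}\,\E|T_zQ(Z)|+CM\Lambda^{-2}\cM ,
\end{equation}
with $C$ independent of $M$.

\emph{Step 3.} We bound the first term on the right of \eqref{eq:closing}. The vector $Q(Z)$ is an average of $q_j$'s with $z_j\in E_L$. If $L=M\alpha$, this term is thus at most $CM^{-1/2}\cM$, by \eqref{eq:neighbors}. Otherwise $L=w/4$ and $\alpha\ge w/(4M)$. The density of $Z$ is then at most $C/(L^d\alpha)\le CMw^{-d-1}$, and the term is at most $CM\cE$. In both cases,
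\[
\cM\le C(M^{-1/2}+M\Lambda^{-2})\cM+CM\cE .
\]
Choosing first $M$ and then $\Lambda$ large gives \eqref{eq:M}.
\end{proof}

By compactness of $\partial D$, there are $a\in(0,1/4)$ and finitely many neighborhoods as in Proposition~\ref{prop:concave} with the following property. Each $z\in D\setminus D_a$ has a unit vector $\theta_z$ such that
\begin{equation}\label{eq:cones}
z+\ell(\theta_z+2aB)\subseteq D\qquad\text{for all }\ell\in(0,a],
\end{equation}
and either $|z|\ge4a$ and $\theta_z=-z/|z|$, or $z$ lies in one of these neighborhoods. We now fix $\Lambda$ large enough for all of them. Let
\[
\sigma_i:=|z_i|^2-|y_i|^2=2q_i\cdot z_i-|v_i|^2,\qquad\text{so that }|\sigma_i|\le Ce_i .
\]
We write $\omega(b)$ for a quantity that depends only on $D$, $\mu$ and $b$, tends to zero with $b$, and may change from line to line.

\begin{prop}\label{prop:collar}
With $c_1:=8a^2$, we have for every rational $b\in(0,a]$ that
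\[
\frac1N\sum_{z_i\notin D_b}(c_1e_i-\sigma_i)_+\le(\omega(b)+o(1))\,\cE .
\]
\end{prop}

\begin{proof}
We use \eqref{eq:round} with $L=a$. Here and below, $q_i/|q_i|$ is read as $0$ if $q_i=0$. Suppose first that $|z_i|\ge4a$ and $\theta_{z_i}=-z_i/|z_i|$. We take $\theta=\theta_{z_i}+aq_i/|q_i|$ and multiply \eqref{eq:round} by $|z_i|/a\ge4$, to get
\[
-2q_i\cdot z_i+8a^2|q_i|+2|v_i|^2\le C(\cE+R_i).
\]
Hence $c_1e_i-\sigma_i\le C(\cE+R_i)$. In the other case, we take $\theta=\theta_{z_i}$ and get $|v_i|^2\le C(|q_i|+\cE+R_i)$. By Proposition~\ref{prop:concave},
\[
c_1e_i-\sigma_i\le Ce_i\le C\bigl(1+\psi(z_i)^{-3/4}\bigr)\cE+CR_i .
\]
The function $\psi^{-3/4}$ is integrable on the part of $D$ in the corresponding neighborhood, since $\nabla\psi\ne0$. We conclude by the law of large numbers, and by dominated convergence as $b\to0$.
\end{proof}

\section{Properties of the limiting problem}\label{sec:limit}

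In this section we prove Theorem~\ref{thm:holes}. We first give a global form to the curvature assumption.

\begin{prop}\label{prop:balls}
Let $K$ be the closure of a bounded connected open set with smooth boundary and outer normal $\nu$, and let $u\in\R^d$. Assume that all principal curvatures of $K$ are positive on $\{\nu\cdot u\ge0\}$. There are $\gamma>0$ and $R<\infty$ such that, for every $w\in\partial K$ with $\nu(w)\cdot u\ge-\gamma$, the set $K$ lies in the closed ball with center $w-R\nu(w)$ and radius $R$.
\end{prop}

\begin{proof}
By compactness, the curvatures are positive on $\{\nu\cdot u\ge-\gamma\}$ for some $\gamma>0$. Fix $w$ in this set and let $\theta:=\nu(w)$. Extend $\nu$ to a smooth field with $|\nu|<1$ in the interior of $K$. The field $\theta-\nu$ points strictly inward at each boundary point where it does not vanish, so its forward flow preserves $K$. Along this flow, the function $z\mapsto\theta\cdot z$ increases strictly, except at the boundary points with normal $\theta$. The curvatures are positive at these points. They are therefore finitely many strict local maxima of $\theta\cdot z$ on $K$, and their basins of attraction partition $K$ into relatively open sets. Since $K$ is connected, there is only one such point. Thus $\nu(w)\cdot(w-z)>0$ for all $z\in K\setminus\{w\}$.

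Using the positive curvature for $z$ near $w$, and compactness for the other pairs, we find $R$ such that $\nu(w)\cdot(w-z)\ge|w-z|^2/(2R)$ for all such $w$ and $z$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}(1)]
Let $u_j$ be the unit vector in the direction of $\zeta_j-z_*$, or $0$ if $\zeta_j=z_*$. Take $\gamma$ and $R$ as in Proposition~\ref{prop:balls} for all the pairs $(K_j,u_j)$.

The centroid of $\mu^s$ tends to $z_*$ as $s\to0$. For small $s$, the points of $\partial\Omega$ are thus lit. So are the points of the $j$-th hole with $\nu\cdot u_j<-\gamma$, while its other boundary points are concave. The point of a hole that is farthest from the centroid is not lit, and it satisfies the assumption of Theorem~\ref{thm:main}(2). It remains to prove stability.

Fix $a>0$ so small that $\Omega$ is star-shaped with respect to every point of $z_*+3aB$, the balls $\zeta_j+4aB$ are disjoint subsets of $\Omega$, and $10a\le\min(\gamma,1)|\zeta_j-z_*|$ whenever $\zeta_j\ne z_*$. We check Definition~\ref{def:stable} with $\eta:=s^2$. Let $b$, $\mu'$ and $F$ be as there. In this proof, constants do not depend on $s$, $b$, $\mu'$ or $F$, and $o(1)$ refers to the limit $s\to0$.

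The domain of $F$ is $D':=\Omega_b\setminus\bigcup_jH_j$, where $H_j$ is the closed $b$-neighborhood of $\zeta_j+sK_j$. The set $\Omega_b$ is star-shaped with respect to every point of $z_*+2aB$. As $b\le s^2$, the boundary of $H_j$ is a smooth surface parallel to that of $\zeta_j+sK_j$. The conclusion of Proposition~\ref{prop:balls} holds for $H_j$ with radius $R':=Rs+b$. Any segment can be diverted along the boundaries of the $H_j$, so the range of $F$ has diameter at most $C$.

We put the origin at the centroid of $\mu'$, which is within $o(1)$ of $z_*$, and write
\[
\Delta(z,z'):=|z-z'|^2-|F(z)-F(z')|^2,\qquad\cD:=\Var_{\mu'}(\id)-\Var_{\mu'}(F).
\]
We have $\Delta(z,z')\ge0$ whenever the segment $[z,z']$ lies in $D'$, and our goal is to show that $\cD\ge0$. Let $Z$, $X$, $X'$ be independent, with $Z$ of law $\mu'$, and $X,X'$ uniform on $\{a/2\le|z|\le a\}$. The law of $X$ is at most $C_1\mu'$ for a constant $C_1\ge1$. We set
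\[
t:=\frac1{2C_1},\qquad Y:=tX,\qquad Y':=tX',\qquad\cA:=\E|\Delta(Z,Y)| .
\]
For small $s$, the shell $\{ta/2\le|z|\le a\}$ lies in $D'$, at distance at least $ta/4$ from $\partial D'$.

\emph{Step 1.} Denoting by $\Delta_-$ the negative part of $\Delta$, we show that
\begin{equation}\label{eq:deficit}
\cD\ge\tfrac12\cA-2\E\Delta_-(Z,Y)-\E\Delta_-(X,X').
\end{equation}
The vector $Y-Y'-t(X-X')$ is zero, so its norm is at most that of $F(Y)-F(Y')-t(F(X)-F(X'))$. Expanding both squared norms gives
\[
\Delta(Y,Y')+t^2\Delta(X,X')+t\Delta(Y,X)+t\Delta(Y',X')\le t\Delta(Y,X')+t\Delta(Y',X).
\]
The segments $[Y,X]$ and $[Y',X']$ lie in $D'$, and the expectation of the right side is at most $2tC_1\cA=\cA$. Hence $\E\Delta(Y,Y')\le\cA+\E\Delta_-(X,X')$. Since $\E Z=\E Y$, we also have
\[
\cD=\E\Delta(Z,Y)-\tfrac12\E\Delta(Y,Y')+|\E F(Z)-\E F(Y)|^2 .
\]
As $\E\Delta(Z,Y)=\cA-2\E\Delta_-(Z,Y)$, we obtain \eqref{eq:deficit}.

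\emph{Step 2.} Translate $F$ so that $\E F(Y)=0$. We find a linear isometry $A$ such that, with $v(z):=F(z)-Az$, $q:=-A^*v$ and $e:=|q|+|v|^2$,
\begin{equation}\label{eq:trilat}
\int e\dif\mu'\le C\cA .
\end{equation}
This is a trilateration estimate; compare \cite[Section~4]{AJP20}. Write $\E[YY^{\mathsf T}]=\beta I$ and $P:=\beta^{-1}\E[F(Y)Y^{\mathsf T}]$. For some $z^0\in\R^d$ and all $z\in D'$,
\[
\frac1{2\beta}\E[\Delta(z,Y)Y]=P^*F(z)-z+z^0 .
\]
The norm of this function in $L^1(\mu')$ is at most $C\cA$, and the law of $Y$ is at most $C\mu'$. We evaluate the function at $Y$ and take expectations against $1$ and against $Y^{\mathsf T}$. This gives $|z^0|+\|P^*P-I\|\le C\cA$. With $A$ as in \eqref{eq:polar}, and since $F$ is bounded, we get $\int|q|\dif\mu'\le C\cA$. By \eqref{eq:expand},
\[
|v(z)|^2=2q(z)\cdot z-\E\Delta(z,Y)+\tfrac12\E\Delta(Y,Y'),
\]
and $|\E\Delta(Y,Y')|\le C\cA$. This proves \eqref{eq:trilat}.

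\emph{Step 3.} We bound $e$ pointwise. If $[z,z']\subseteq D'$, then by \eqref{eq:expand},
\begin{equation}\label{eq:visible}
2q(z)\cdot(z'-z)+\tfrac12|v(z)|^2\le Ce(z').
\end{equation}
Suppose that $z$ is at distance at least $ta/4$ from $\partial D'$. We average \eqref{eq:visible} over the half of the ball $z+\frac{ta}4B$ on which $q(z)\cdot(z'-z)\ge0$, and use \eqref{eq:trilat}. This gives
\begin{equation}\label{eq:interior}
e(z)\le C\cA .
\end{equation}

Next, let $\mathcal O_j$ be the set of centers of the tangent balls of radius $R'$ that Proposition~\ref{prop:balls} provides for $H_j$, and let $g_j(z):=\max_{z'\in\mathcal O_j}|z-z'|-R'$. We claim that
\begin{equation}\label{eq:shadow}
e(z)\le C\bigl(1+\sqrt{s/g_j(z)}\bigr)\cA\qquad\text{if }|z-\zeta_j|\le a/2\text{ and }g_j(z)>0 .
\end{equation}
Indeed, $z$ is at distance $g=g_j(z)$ from a ball of radius $R'$ that contains $H_j$. Let $\nu$ be the unit vector pointing from its center to $z$, and let $\alpha:=\sqrt{g/(R'+g)}$. Every ray from $z$ whose unit direction $\theta$ satisfies $\theta\cdot\nu\ge-\alpha$ misses this ball, since $(1-\alpha^2)(R'+g)^2>R'^2$. For these $\theta$, we can apply \eqref{eq:visible} with $z'=z+a\theta$, and \eqref{eq:interior} at $z'$. This gives $2a\,q(z)\cdot\theta+\frac12|v(z)|^2\le C\cA$. The convex hull of these directions contains $\alpha B$, so $\alpha|q(z)|+|v(z)|^2\le C\cA$. This proves \eqref{eq:shadow}.

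The function $g_j$ is convex. It is at most $-s/C$ at the center of a largest ball contained in $H_j$, and the set $\{g_j\le0\}$ has diameter at most $2R'\le Cs$. Along each ray from that center, $g_j$ therefore has slope at least $1/C$ wherever it is positive. Polar coordinates give
\begin{equation}\label{eq:integrable}
\int_{\Omega\cap\{g_j>0\}}g_j(z)^{-1/2}\dif z\le C .
\end{equation}

\emph{Step 4.} We show that the last two terms in \eqref{eq:deficit} are $o(1)\cA$. By \eqref{eq:expand}, we have $\Delta_-(z,z')\le C(e(z)+e(z'))$. The segment $[X,X']$ meets a hole with probability $o(1)$, so $\E\Delta_-(X,X')\le o(1)\cA$ by \eqref{eq:interior}.

Let $S_j$ be the event that $[Y,Z]$ meets $H_j$. Outside these events, $\Delta_-(Z,Y)=0$. If one endpoint is at distance at least $1/C$ from $\zeta_j$, then $S_j$ confines the other endpoint to a cone of aperture $O(s)$. Hence $\Prob(S_j)=o(1)$, and $\Prob(S_j\mid Z)=o(1)$ uniformly on $\{|Z-\zeta_j|>a/2\}$.

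On $S_j$, let $w$ be the last point of $H_j$ on the segment from $Y$ to $Z$. Then $\nu(w)\cdot(Z-w)\ge0$. If $u_j\ne0$, the direction of the segment is within $\gamma$ of $u_j$, by the choice of $a$. In all cases, $\nu(w)\cdot u_j\ge-\gamma$. As $Z\ne w$, the point $Z$ lies outside the tangent ball at $w$, and so $g_j(Z)>0$. Combining \eqref{eq:trilat}, \eqref{eq:interior}, \eqref{eq:shadow} and \eqref{eq:integrable}, we find
\[
\E\bigl[(e(Y)+e(Z))\mathbf 1_{S_j}\bigr]\le C\bigl(\Prob(S_j)+\sqrt s\bigr)\cA+o(1)\int e\dif\mu'\le o(1)\cA .
\]
By \eqref{eq:deficit}, we conclude that $\cD\ge\cA/4\ge0$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}(2)]
The Gauss map of $K_j$ is a local diffeomorphism at the given point. Moving this point slightly, we may assume that its normal satisfies $\nu\cdot(\zeta_j-z_*)>0$. Let $w$ be the corresponding point of $\partial D^s$, and let $z_*^s$ be the centroid of $\mu^s$. For small $s$, we have $\nu\cdot(w-z_*^s)>0$.

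Near $w$, the domain $D^s$ is strictly convex, and $\nu$ is its inward normal at $w$. We can thus choose a small ball $B_0$ centered at $w$, and then $\tau>0$, such that the cap $\{z\in D^s\cap B_0:\nu\cdot(z-w)<\tau\}$ lies in the concentric ball of half the radius, and $\nu\cdot(z-z_*^s)>0$ on $B_0$. For $\lambda\in[0,1]$, let
\[
F_\lambda(z):=z+\lambda\mathbf 1_{B_0}(z)\bigl(\tau-\nu\cdot(z-w)\bigr)_+\,\nu .
\]
Without the indicator, this formula defines a $1$-Lipschitz map of $\R^d$. So $F_\lambda$ does not increase any distance in $D^s$ that is smaller than half the radius of $B_0$. The derivative of $\Var_{\mu^s}(F_\lambda)$ at $\lambda=0$ is
\[
2\int_{B_0}\bigl(\tau-\nu\cdot(z-w)\bigr)_+\,\nu\cdot(z-z_*^s)\dif\mu^s(z)>0 .
\]
Fix $\lambda$ with $\Var_{\mu^s}(F_\lambda)>\Var_{\mu^s}(\id)$. By \eqref{eq:phi}, the points $(1-\kappa C_\varphi^2r^2)F_\lambda(z_i)$ are feasible for \eqref{eq:mvu} when $r$ is small. The claim follows from the law of large numbers.
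\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first part of the theorem will follow from the next estimate, which holds for all admissible configurations at once.

\begin{prop}\label{prop:rigid}
Under the assumptions of Theorem~\ref{thm:main}(1), the following holds for all large $N$. Every admissible $y$ can be translated, and a linear isometry $A$ chosen, so that
\[
\cE\le C\cD,\qquad\text{where }\cD:=\bigl(\Var_N(z)-\Var_N(y)\bigr)_+ .
\]
\end{prop}

\begin{proof}
By \eqref{eq:cones} and connectedness, any two points of $D$ are joined in $D$ by a path of length at most $C$. By \eqref{eq:cones} and \eqref{eq:vc}, every point of $D$ is within distance $h$ of a sample point. Hence $|y_i-y_j|\le C$ for all $i,j$.

We interpolate with $U=\eps_1I$. Let $b>0$ be a small rational number, to be fixed at the end. Constants that may depend on $b$ are written $C_b$. Let $\xi_1,\xi_2$ be independent and uniform on $bB$, let $\xi:=\xi_1+\xi_2$, and define
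\[
F(z):=\E f(z+\xi)\quad(z\in D_{3b}),\qquad S:=h^{-2}\int_{D_b}m(z)\dif z .
\]
Since $m\le\eps_1^2$, we have $S=o(1)$. We cover $D_b$ by finitely many balls of radius $b/2$ centered in $D_b$, and apply Proposition~\ref{prop:bv} with $\lambda=b/\eps_1$. For every translate of $y$ and every $A$, this gives
\begin{equation}\label{eq:S}
S\le C_b(\eps_1/h)^2\cE=o(1)\cE .
\end{equation}

\emph{Step 1.} We show that $F/(1+C_bS)$ is short. Let $f_1(z):=\E f(z+\xi_1)$. We apply \eqref{eq:chain} with $n=\lceil1/h\rceil$ and average over $\xi_1$. For every segment $[z',z'']\subseteq D_{2b}$ of length $\ell\in(0,1]$, we get $|f_1(z')-f_1(z'')|^2\le\ell^2+C_bS$, and hence
\[
|f_1(z')-f_1(z'')|\le\ell+C_bS/\ell .
\]
The function $f_1$ is continuous, so $F$ is $C^1$. For a unit vector $\theta$, and with $\ell_u:=2\sqrt{b^2-|u|^2}$,
\[
\partial_\theta F(z)=\frac1{|bB|}\int_{\theta^\perp\cap bB}\bigl(f_1(z+u+\ell_u\theta/2)-f_1(z+u-\ell_u\theta/2)\bigr)\dif u .
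\]
Since $\int\ell_u\dif u=|bB|$ and $\int\ell_u^{-1}\dif u<\infty$, we obtain $|\partial_\theta F|\le1+C_bS$.

By stability, Proposition~\ref{prop:sharp} applies to $F/(1+C_bS)$ and the normalized restriction of $\mu$ to $D_{3b}$. Its constant is uniform in small $b$. We take $A$ and the translation of $y$ from that proposition. Then $y$ and $F$ are bounded by $C$, so removing the factor $1+C_bS$ changes each integrand by at most $C_bS$. Let $V_F(z):=F(z)-Az$ and $Q_F:=-A^*V_F$. Using \eqref{eq:S}, we get
\begin{equation}\label{eq:EF}
\cE_F:=\int_{D_{3b}}\bigl(|Q_F|+|V_F|^2\bigr)\dif\mu\le C\Bigl(\int_{D_{3b}}\bigl(|z|^2-|F(z)|^2\bigr)\dif\mu(z)\Bigr)_++o(1)\cE .
\end{equation}

\emph{Step 2.} We show that
\begin{equation}\label{eq:EFD}
\cE_F\le C\cD+(\omega(b)+o(1))\cE .
\end{equation}
Let $\bar z$ and $\bar y$ be the sample means. We have $\bar z=o(1)$, and $|\bar z|^2-|\bar y|^2\le2|\bar z|\cE$ by \eqref{eq:expand}. Thus
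\begin{equation}\label{eq:meansigma}
\frac1N\sum_i\sigma_i\le\cD+o(1)\cE .
\end{equation}
Next, $\sum_ip_i(z)\sigma_i=|z|^2-|f(z)|^2+m(z)$. With $\xi'$ an independent copy of $\xi$, it follows that for $z\in D_{3b}$,
\[
\E\sum_ip_i(z+\xi)\sigma_i\ge|z|^2-|F(z)|^2+\tfrac12\E\bigl[|\xi-\xi'|^2-|f(z+\xi)-f(z+\xi')|^2\bigr].
\]
The last term is at least $-C_bS$. This follows from \eqref{eq:chain} with $n=\lceil1/h\rceil$, because every convex combination of $\xi$ and $\xi'$ has a density bounded by $C_b$. Therefore
\[
\int_{D_{3b}}\bigl(|z|^2-|F(z)|^2\bigr)\dif\mu(z)\le\frac1N\sum_i\pi_i\sigma_i+o(1)\cE,
\qquad\pi_i:=N\int_{D_{3b}}\E[p_i(z+\xi)]\dif\mu(z).
\]
Let $\xi_0$ be uniform on $\eps_1B$ and independent of $\xi$, and let $\chi_i:=\Prob(z_i-\xi_0-\xi\in D_{3b})$. The last sentence of Proposition~\ref{prop:weights} and the uniform continuity of $\rho$ give $|\pi_i-\chi_i|\le\omega(b)+o(1)$. We have $\chi_i\in[0,1]$, and $\chi_i=1$ if $z_i\in D_{6b}$. Hence
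\[
\frac1N\sum_i\pi_i\sigma_i\le\frac1N\sum_i\sigma_i+\frac1N\sum_{z_i\notin D_{6b}}(-\sigma_i)_++(\omega(b)+o(1))\cE .
\]
Now \eqref{eq:EFD} follows from \eqref{eq:EF}, \eqref{eq:meansigma} and Proposition~\ref{prop:collar}.

\emph{Step 3.} We reduce the problem to the interior of $D$. Fix a rational $b_1$, independent of $b$, for which the quantity $\omega(b_1)$ in Proposition~\ref{prop:collar} is at most $c_1/4$. Let $\cE_1:=\frac1N\sum_{z_i\in D_{b_1}}e_i$. That proposition and \eqref{eq:meansigma} give
\[
c_1(\cE-\cE_1)\le\frac1N\sum_{z_i\notin D_{b_1}}\sigma_i+\Bigl(\frac{c_1}4+o(1)\Bigr)\cE\le\cD+C\cE_1+\frac{c_1}2\cE ,
\]
and so
\begin{equation}\label{eq:E1}
\cE\le C(\cD+\cE_1).
\end{equation}

\emph{Step 4.} We show that, if $b\le b_1/6$, then
\begin{equation}\label{eq:E1F}
\cE_1\le C\cE_F+(Cb+o(1))\cE .
\end{equation}
For $z_i\in D_{b_1}$, we use the first inequality in \eqref{eq:round} with $L=b_1/6$ and $\theta=q_i/|q_i|$. The density of $Z$ is $C$-Lipschitz and supported in $D_{b_1/2}$. We have $Q_F(z)=\E Q(z+\xi)$ and $V_F(z)=\E V(z+\xi)$, with $|\xi|\le2b$. Moving the convolution onto the test function, we get
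\[
\bigl|\E[(Q-Q_F)(Z)\cdot(Z-z_i)]\bigr|\le Cb\,\cE,\qquad|\E[(V-V_F)(Z)]|^2\le Cb^2\cE .
\]
Hence $e_i\le C(\cE_F+b\cE+R_i)$, and averaging over $i$ gives \eqref{eq:E1F}.

Together, \eqref{eq:EFD}, \eqref{eq:E1} and \eqref{eq:E1F} give $\cE\le C\cD+(\omega(b)+o(1))\cE$. We fix $b$ with $\omega(b)\le1/4$ and take $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $r\ge10h$, with $r$ at most a small constant, and let $y$ solve \eqref{eq:mvu}. By \eqref{eq:phi}, the points $(1-\kappa C_\varphi^2r^2)z_i$ are feasible, so $\Var_N(y)\ge\Var_N(z)-C\kappa r^2$. Also by \eqref{eq:phi}, every pair with $|z_i-z_j|\le5h$ is constrained in \eqref{eq:mvu}, and $y/(1+\kappa r^2)$ is admissible. We apply Proposition~\ref{prop:rigid} to this configuration. Undoing the scaling and subtracting the means, we find a linear isometry $A$ such that $v_i:=y_i-\bar y-A(z_i-\bar z)$ satisfies
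\begin{equation}\label{eq:final}
\frac1N\sum_i\bigl(|A^*v_i|+|v_i|^2\bigr)\le\delta:=C\kappa r^2 .
\end{equation}
This proves the claim for $\kappa=0$.

In general, let $\Pi$ be the projection onto the first $d$ principal directions of $y$. Let $\Sigma_N$ be the sample covariance of the $z_i$, so that $\Sigma_N\ge I/C$. By \eqref{eq:final}, the sample covariance of $y$ is within $C\sqrt\delta$ of $A\Sigma_NA^*$ in operator norm. The latter operator has rank $d$ and nonzero eigenvalues at least $1/C$. For small $\delta$, the Davis--Kahan theorem \cite{DK70} thus gives $\|\Pi-AA^*\|\le C\sqrt\delta$. It follows that $|\Pi v_i|\le|A^*v_i|+C\sqrt\delta\,|v_i|$, and the mean of the right side is at most $C\delta$. Moreover,
\[
\|I-(\Pi A)^*\Pi A\|=\|(I-\Pi)A\|^2\le C\delta .
\]
By \eqref{eq:polar}, $\Pi A$ is within $C\delta$ of an isometry from $\R^d$ onto the range of $\Pi$. Since $\Pi(y_i-\bar y)=\Pi A(z_i-\bar z)+\Pi v_i$, we obtain \eqref{eq:main}.
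\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $r_0:=c\eps$, where $c>0$ is to be chosen. Fix a small neighborhood of $w$ in which the boundary is concave, and in which $\nu'\cdot z\ge1/C$ for every point $z$ and every inward normal $\nu'$. For large $N$, it contains at least $N^{1/(d+2)}$ disjoint balls of radius $2r_0$ centered at boundary points $w_k$, with inward normals $\nu_k$. Let
\begin{align*}
G_k&:=\{z:|z-w_k|<r_0,\ 0<\nu_k\cdot(z-w_k)<r_0^2\},\\
H_k&:=\{z\in D:|z-w_k|<2r_0,\ \nu_k\cdot(z-w_k)<r_0^2\}.
\end{align*}
The convexity of $\psi$ gives $G_k\subseteq H_k$, and so $\mu(G_k)\ge r_0^{d+1}/C$. Since $\psi$ is $C^2$, we have $\nu_k\cdot(z-w_k)\ge-Cr_0^2$ on $H_k$, and so $\mu(H_k)\le Cr_0^{d+1}$.

Let $S_k$ be the event that $H_k$ contains exactly one sample point, and that this point lies in $G_k$. For large $N$,
\[
\Prob(S_k)=N\mu(G_k)(1-\mu(H_k))^{N-1}\ge N^{-Cc^{d+1}} .
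\]
If $c$ is small, then $\sum_k\Prob(S_k)\to\infty$. Uniformly in $k\ne l$,
\[
\Prob(S_k\cap S_l)=N(N-1)\mu(G_k)\mu(G_l)\bigl(1-\mu(H_k)-\mu(H_l)\bigr)^{N-2}\le(1+o(1))\Prob(S_k)\Prob(S_l).
\]
By Chebyshev's inequality, some $S_k$ occurs with probability tending to one.

On $S_k$, let $z_i$ be the sample point in $G_k$. Every other $z_j$ within distance $r_0$ of $z_i$ lies outside $H_k$, so $\nu_k\cdot(z_j-z_i)>0$. Moving $z_i$ slightly in the direction $\nu_k$ therefore preserves all the constraints of \eqref{eq:mvu}, for any $r\le r_0$. It increases the variance at rate $\frac2N\nu_k\cdot(z_i-\bar z)$, which is positive as soon as $|\bar z|<1/C$. Hence, with probability tending to one, $(z_1,\ldots,z_N)$ is not a solution.
\end{proof}

\end{document}
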